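\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\x}{\mathbf x}
\newcommand{\F}{\mathcal F}
\DeclareMathOperator{\conv}{conv}

\title{A Short Proof of the Facet Condition for a Class of Robust Submodular Maximization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the mixed-integer set that arises when the minimum of several scaled monotone submodular functions is maximized. Huang, Wu, and K\"u\c{c}\"ukyavuz found conditions under which a submodular inequality defines a facet of its convex hull. We prove their theorem with one chain of inequalities and a projection. The proof dispenses with two of the original requirements. A variant characterizes the facet-defining submodular inequalities in a setting that includes every instance with a single function. We also give a direct justification of their cut replacement rule for sensor placement objectives.

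\medskip
\noindent\emph{Keywords:} submodularity; facet; hypograph; robust optimization; integer programming
\end{abstract}

\section{Introduction}

This paper concerns the strength of cutting planes for robust submodular maximization (RSM). Let $V=\{1,\dots,n\}$, $[m]=\{1,\dots,m\}$, and $\B=\{0,1\}$. We identify a set $X\subseteq V$ with its characteristic vector $\x\in\B^n$, and write $X+j$ and $X-j$ for $X\cup\{j\}$ and $X\setminus\{j\}$. For each $i\in[m]$, we are given a scale $\alpha_i>0$ and a monotone submodular function $f_i:2^V\to\R$ with $f_i(\emptyset)=0$. Thus the marginal contributions $\rho^i_j(X)=f_i(X+j)-f_i(X)$ satisfy
\[
\rho^i_j(X)\ge\rho^i_j(Y)\ge0\qquad\text{for } X\subseteq Y\subseteq V-j .
\]
With $g_i=f_i/\alpha_i$ and a feasible region $\mathcal X$, the problem is
\begin{equation}\label{RSM}
\max_{\x\in\mathcal X\cap\B^n}h(\x),\qquad\text{where } h(\x)=\min_{i\in[m]}g_i(\x).
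\end{equation}
Unit scales give the model of \citet{Krause2008}. Scaling each function by its own optimal value gives the model of \citet{He2016}.

Exact methods for a single submodular function go back to the inequalities of \citet{NW81}. For influence functions, \citet{Wu2018} give necessary conditions for these inequalities to define facets, and prove sufficiency when the generating set has at most one element. \citet{Huang2023} apply the inequalities to Problem \eqref{RSM}, whose objective need not be submodular. Their main polyhedral theorem, the facet condition in their Section 2.2, is the subject of this paper.

The original proof lists $n+1$ points. It places them on the face by computing marginal contributions while tracking which function attains the minimum. It then verifies affine independence by four steps of row operations on a matrix of order $n+1$. We use the same points, but need neither computation. The right-hand side of the inequality is a nondecreasing upper bound on $h$. So if it equals $h$ at some set, it still does after any deletion that leaves $h$ unchanged. Projecting out the objective variable then makes the dimension evident. Comparing points that differ in one coordinate is a standard polyhedral technique \citep[see][]{NW88}.

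Our statements about \citet{Huang2023} refer to the June 2023 preprint, which contains the only earlier proof known to us. We have not seen the full text of the journal version.

In Section \ref{sec:methods}, we derive the formulation from the definitions and prove the facet theorem under weaker hypotheses (Proposition \ref{prop:facet}). We then give an exact facet criterion. In Section \ref{sec:app}, which is not needed for the facet theorem, we treat the cut replacement rule used for sensor placement. Section \ref{sec:conc} contains closing remarks.

\section{Models and Methods}\label{sec:methods}

\subsection{A Hypograph Formulation}

For $S\subseteq V$ and $i\in[m]$, the \emph{submodular inequality} is
\begin{equation}\label{cut}
\eta\le\ell^i_S(\x):=\frac1{\alpha_i}\Big(f_i(S)-\sum_{j\in S}\rho^i_j(V-j)(1-x_j)+\sum_{j\in V\setminus S}\rho^i_j(S)x_j\Big).
\end{equation}
We need three classical properties of its right-hand side \citep{NWF78,NW81}, and include the usual proof.

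\begin{lemma}\label{lem:basic}
The affine function $\ell^i_S$ is nondecreasing, agrees with $g_i$ at $S$ and at $S+k$ for every $k\in V\setminus S$, and satisfies $\ell^i_S\ge g_i\ge h$ on $\B^n$.
\end{lemma}
\begin{proof}
Every $x_j$ has a nonnegative coefficient, and the second claim follows by substitution. For the third, build $X\cup S$ one element at a time, first from $X$ and then from $S$. Submodularity gives
\[
f_i(X)+\sum_{j\in S\setminus X}\rho^i_j(V-j)\le f_i(X\cup S)\le f_i(S)+\sum_{j\in X\setminus S}\rho^i_j(S).\qedhere
\]
\end{proof}

For each $S\subseteq V$, fix an index $\mathbf i(S)$ with $g_{\mathbf i(S)}(S)=h(S)$, breaking ties arbitrarily. \citet{Huang2023} reformulate Problem \eqref{RSM} using the set
\[
\F=\big\{(\eta,\x)\in\R\times\B^n:\ \eta\le\ell^{\mathbf i(S)}_S(\x)\text{ for all }S\subseteq V\big\}.
\]
We record their reformulation in the following form.

\begin{proposition}\label{prop:hypo}
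We have $\F=\{(\eta,\x)\in\R\times\B^n:\eta\le h(\x)\}$.
\end{proposition}
\begin{proof}
If $\eta\le h(X)$, then all inequalities \eqref{cut} hold by Lemma \ref{lem:basic}. Conversely, at the point $X$, the defining inequality with $S=X$ reads $\eta\le h(X)$.
\end{proof}

Hence $\conv(\F)$ is the sum of a polytope and a downward ray. It contains $(-\infty,0]\times[0,1]^n$, so its dimension is $n+1$, and every inequality \eqref{cut} is valid for it.

\subsection{Facet Analysis of the Submodular Inequality}

In our notation, the theorem of \citet{Huang2023} states that inequality \eqref{cut} defines a facet of $\conv(\F)$ under the following two conditions.
\begin{itemize}
\item[(H1)] For every $j\in S$, some $k\in V\setminus S$ satisfies $\rho^i_j(\{k\})=0$ and
\[
g_i(S)=h(S)=h(S+k-j)=h(S+k).
\]
\item[(H2)] We have $i=\mathbf i(S)$, and $g_i(S+k)=h(S+k)$ for every $k\in V\setminus S$.
\end{itemize}
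The next proposition contains this theorem, because (H1) implies (i) and (H2) implies (ii).

\begin{proposition}\label{prop:facet}
Let $S\subseteq V$ and $i\in[m]$, and suppose that
\begin{itemize}
\item[(i)] for every $j\in S$, some $k\in V\setminus S$ satisfies $h(S+k-j)=h(S+k)$;
\item[(ii)] $g_i$ agrees with $h$ at $S$ and at $S+k$ for every $k\in V\setminus S$.
\end{itemize}
Then inequality \eqref{cut} defines a facet of $\conv(\F)$.
\end{proposition}
\begin{proof}
Write $\ell=\ell^i_S$, and call a set $X$ \emph{tight} if $\ell(X)=h(X)$. By (ii) and Lemma \ref{lem:basic}, the set $S$ and all sets $S+k$ are tight. For $j$ and $k$ as in (i),
\begin{equation}\label{chain}
h(S+k-j)\le\ell(S+k-j)\le\ell(S+k)=h(S+k)=h(S+k-j),
\end{equation}
so $S+k-j$ is tight as well.

Thus, for every $j\in V$, two tight sets differ in $j$ alone: $S$ and $S+j$ if $j\notin S$, and $S+k-j$ and $S+k$ if $j\in S$. The tight sets therefore affinely span $\R^n$. They lie in the projection onto the $\x$-space of the face $\conv(\F)\cap\{\eta=\ell(\x)\}$. This proper face has dimension at least $n$, so it is a facet.
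\end{proof}

The proof uses neither $\rho^i_j(\{k\})=0$ nor $h(S)=h(S+k)$. The following example shows that the resulting statement is strictly more general.

\begin{example}
Let $n=4$, $m=2$, $\alpha_1=\alpha_2=1$, and
\[
f_1(\x)=\max\{x_1,x_3\}+\max\{x_2,x_4\}+2x_3+3x_4,\qquad f_2(\x)=2x_1+3x_2+x_3+4x_4.
\]
These functions realize the data in the first example of \citet{Huang2023}. For $S=\{1,2\}$ and $i=1$, inequality \eqref{cut} is $\eta\le2+2x_3+3x_4$. We have
\[
h(S)=2,\qquad h(S+3)=h(\{2,3\})=4,\qquad h(S+4)=h(\{1,4\})=5,
\]
and $f_1$ attains each of these minima. Proposition \ref{prop:facet} shows that the inequality defines a facet. Condition (H1) fails, since $h(S)<h(S+k)$ for both $k=3$ and $k=4$.
\end{example}

Condition (ii) cannot be omitted, even for $S=\emptyset$. With $n=1$, $g_1=x_1$, and $g_2=2x_1$, the inequality $\eta\le\ell^2_\emptyset(\x)=2x_1$ defines only the vertex $(0,0)$. In particular, the corollary in the preprint asserting that all inequalities with $S=\emptyset$ are facets needs an additional hypothesis, such as (ii).

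Allowing arbitrary tight sets in the argument gives an exact criterion. It uses the fact that $\rho^i_j(V-j)$ is the smallest marginal contribution of $j$. For a single function, \citet{Chen2024} show that this quantity is also a lower bound on the coefficient of $x_j$ in any nontrivial facet.

\begin{proposition}\label{prop:iff}
Suppose that condition (ii) holds, and that
\begin{equation}\label{smallest}
\frac{\rho^i_j(V-j)}{\alpha_i}\le\frac{\rho^r_j(V-j)}{\alpha_r}\qquad\text{for all }j\in S,\ r\in[m].
\end{equation}
Then inequality \eqref{cut} defines a facet of $\conv(\F)$ if and only if every $j\in S$ is omitted by some tight set.
\end{proposition}
\begin{proof}
Write $\ell=\ell^i_S$. Let $X$ be a tight set that omits $j\in S$, and let $c_j$ be the coefficient of $x_j$ in $\ell$. Submodularity and \eqref{smallest} give $g_r(X+j)\ge g_r(X)+c_j$ for all $r$. Hence $h(X+j)\ge h(X)+c_j=\ell(X+j)$, and $X+j$ is tight. Sufficiency now follows from the last paragraph of the preceding proof, with the pair $X$, $X+j$ for each $j\in S$.

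Conversely, the face is the convex hull of the points $(h(X),X)$ with $X$ tight. If every tight set contains $j$, then the face satisfies the two independent equations $\eta=\ell(\x)$ and $x_j=1$, so it is not a facet.
\end{proof}

Both assumptions of Proposition \ref{prop:iff} are automatic when $m=1$. They also hold in the setting of Proposition \ref{prop:facet}, where \eqref{chain} forces $c_j=0$ for all $j\in S$.

\section{An Application to Sensor Placement}\label{sec:app}

The facet condition leads \citet{Huang2023} to a rule for replacing cuts. Given $X\subseteq V$, put $i=\mathbf i(X)$, choose $Y\subseteq X$, and let
\[
R=\{j\in V\setminus Y:\rho^i_j(\{k\})=0\text{ for some }k\in Y\},\qquad T=R\cup(X\setminus Y).
\]
The rule uses $\ell^i_T$ in place of $\ell^i_X$, provided that
\begin{equation}\label{test}
f_i(Y)=f_i(R)+\sum_{j\in Y}\rho^i_j(R).
\end{equation}
By the proof of Proposition \ref{prop:hypo}, such replacements leave $\F$ unchanged as long as $\ell^i_T(X)=h(X)$ in each case.

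We verify this equality for \emph{weighted coverage functions}, which have the form
\[
f_i(Z)=\sum_{u:\,C_u\cap Z\ne\emptyset}w_u
\]
for finitely many sets $C_u\subseteq V$ and weights $w_u\ge0$. This class contains the sensor placement objectives of \citet{Leskovec2007}, which are used in the experiments of \citet{Huang2023}. Indeed, those objectives are nonnegative combinations of functions $Z\mapsto\max_{s\in Z}r_s$, where $r_s\ge0$ is the damage from one contamination event that sensor $s$ averts, and the empty maximum is zero. If $0=t_0<t_1<\dots<t_q$ lists zero and the values $r_s$, then such a function is obtained with $C_u=\{s:r_s\ge t_u\}$ and $w_u=t_u-t_{u-1}$ for $u=1,\dots,q$.

\begin{proposition}\label{prop:coverage}
If $f_i$ is a weighted coverage function and \eqref{test} holds, then $\ell^i_T(X)=h(X)$.
\end{proposition}
\begin{proof}
For $Z\subseteq V\setminus Y$, counting the contribution of each $u$ gives
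\[
D(Z):=f_i(Z)+\sum_{j\in Y}\rho^i_j(Z)-f_i(Z\cup Y)=\sum_{u:\,C_u\cap Z=\emptyset}w_u\max\{|C_u\cap Y|-1,0\}.
\]
So $D$ is nonnegative and nonincreasing. By submodularity, elements of $R$ add nothing to any superset of $Y$. Hence $f_i(R\cup Y)=f_i(Y)$, $f_i(T\cup Y)=f_i(X)$, and $\rho^i_j(V-j)=0$ for $j\in R$. Now \eqref{test} says that $D(R)=0$, and therefore $D(T)=0$. Since $T\setminus X\subseteq R$ and $X\setminus T=Y$,
\[
\alpha_i\ell^i_T(X)=f_i(T)+\sum_{j\in Y}\rho^i_j(T)=f_i(X)+D(T)=\alpha_ih(X).\qedhere
\]
\end{proof}

The preprint states the rule for all monotone submodular functions. The next example shows that some restriction is needed.

\begin{example}
Let $n=4$, $m=1$, $\alpha_1=1$, and $f_1(\x)=\min\{x_1+x_2+x_3,2\}+\frac52x_4$. For every $X$, choose $Y=X-3$. Then $R=\emptyset$, and \eqref{test} holds because $f_1$ is additive on subsets of $\{1,2,4\}$. The set $T$ is either $\emptyset$ or $\{3\}$, so the only cuts after replacement are
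\[
\eta\le x_1+x_2+x_3+\tfrac52x_4\qquad\text{and}\qquad\eta\le1+x_1+x_2+\tfrac52x_4.
\]
Under the budget $x_1+x_2+x_3+3x_4\le3$, maximizing $\eta$ selects $\{1,2,3\}$ with $\eta=3$. The true value of this set is $2$, whereas the feasible set $\{4\}$ has value $\frac52$.
\end{example}

\section{Conclusion}\label{sec:conc}

The facet theorem of \citet{Huang2023} follows from the chain \eqref{chain}, which together with condition (ii) supplies a pair of tight sets in every coordinate direction. Submodularity enters the proof only through the validity of the inequality. The same viewpoint gives an exact facet criterion under (ii) and \eqref{smallest}. Separately, a counting identity justifies the cut replacement rule for weighted coverage functions, and hence for the sensor placement model.

\end{document}
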